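\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erf}{erf}
\newtheorem{Th}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Slow Convergence of Smoothing Trajectories\\ for $P_0$ Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haddou and Maheux placed their two smoothing functions, $t/(1+t)$ and $1-e^{-t}$, in a one-parameter family. We study this family on linear complementarity problems with a $P_0$ matrix and a nonempty compact solution set. The two original functions give convergence of order at least one. For every other member, the worst-case order at which the trajectory approaches its limit decays at least exponentially with the dimension $n$. It is $2^{-\Theta(n)}$ for rational parameters and at most $n^{-\Omega(n)}$ for transcendental ones. For these members there are also problems on which extrapolation by any affine combination of $n/6$ points of the trajectory improves the exponent of the distance to the solution set only by an exponentially small amount. The worst-case order also decays at least exponentially for the Gaussian error function.
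\end{abstract}

\section{Introduction}

Let $M\in\R^{n\times n}$, $q\in\R^n$ and $F(x)=Mx+q$. The linear complementarity problem (LCP) asks for a point of
$$
\Z=\{x:\ x\geq0,\ F(x)\geq0,\ x^\top F(x)=0\}.
$$
Haddou and Maheux \cite{HM} approximate this problem, and its nonlinear version, by the system
\begin{equation}\label{path}
\theta(x_i/r)+\theta(F_i(x)/r)=1,\qquad x_i>0,\ F_i(x)>0,\qquad i=1,\dots,n.
\end{equation}
Its solution $x^{(r)}$, as a function of $r>0$, is the \emph{trajectory}. Throughout, $\theta:[0,\infty)\to[0,1)$ is of class $C^2$, with $\theta(0)=0$, $\theta(+\infty)=1$, $\theta'>0$ on $[0,\infty)$ and $\theta''<0$ on $(0,\infty)$. The concavity criterion of \cite[Theorem 2.4]{HM} leads them to the family
$$
\vartheta_p(t)=1-(1+t/p)^{-p}\quad(0<p<\infty),\qquad \vartheta_\infty(t)=1-e^{-t}.
$$
Up to a rescaling of $r$, this is their $1-\phi_\lambda$ with $p=1/(\lambda-1)$. Their two test functions are $\vartheta_1$ and $\vartheta_\infty$.

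They prove that $\dist(x^{(r)},\Z)\to0$ for $P_0$ problems with a nonempty compact solution set. Under a strengthened monotonicity condition they also bound $\|x^{(r)}-x^*\|$, where $x^*$ is the solution, by one estimate valid for all $\theta\geq\vartheta_1$. They explain the better performance of $\vartheta_\infty$ by the inequality $\vartheta_\infty\geq\vartheta_1$.

More is known about related trajectories. For $\vartheta_1$, (\ref{path}) is the central path $x_iF_i(x)=r^2$, which is analytic at $r=0$ for sufficient matrices \cite{SW}. The exponential penalty trajectory of a linear program is a straight line up to an exponentially small error \cite{CSM}. Limits of general penalty trajectories are identified in \cite{ACH}. Exponentially small orders are familiar in semidefinite programming \cite{Stu,BM}, where the error bounds of the problem itself are weak. We know of no earlier example in which the choice of smoothing function causes such a loss on an LCP.

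We ask whether the convergence theorem of \cite{HM} can be given a rate. Its hypotheses, for an LCP, are
$$
\text{all principal minors of $M$ are nonnegative ($M$ is a $P_0$ matrix),}\leqno(H0)
$$
$$
\Z\text{ is nonempty and compact.}\leqno(H1)
$$
Call $(M,q)$ \emph{admissible} if (H0) and (H1) hold and (\ref{path}) is solvable for all small $r$. Solvability is the subject of \cite[Theorem 3.1]{HM} and \cite{GT}; in our examples it is checked directly. Expanding the determinant in principal minors shows that, under (H0),
\begin{equation}\label{reg}
M+D\text{ is invertible for every positive diagonal matrix }D.
\end{equation}

\begin{lem}\label{easy}
For an admissible problem, $x^{(r)}$ is unique and $\dist(x^{(r)},\Z)=O(r)$. In particular $x^{(r)}$ is bounded as $r\to0$.
\end{lem}

\begin{proof}
If $x$ and $x'$ solve (\ref{path}), the mean value theorem gives $(D_1+D_2M)(x-x')=0$ with $D_1,D_2$ positive diagonal. So $x=x'$ by (\ref{reg}). Next, (\ref{path}) implies $0<\min(x_i,F_i(x))\leq r\theta^{-1}(1/2)$. By Robinson's error bound \cite{Rob}, a solvable LCP satisfies $\dist(x,\Z)\leq C\|\min(x,F(x))\|$ whenever the right side is small enough.
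\end{proof}

The \emph{order} of an admissible problem is the supremum of the $a\geq0$ such that $x^{(r)}=x^*+O(r^a)$ for some $x^*$. Let $\omega_n(\theta)$ be the infimum of the orders of admissible problems with at most $n$ variables. The problem $F(x)=x$ shows that $\omega_n(\theta)\leq1$.

For $0<p<\infty$, $p\neq1$, put $\kappa=1-\min(p,1/p)\in(0,1)$. We prove that
$$
\omega_{9k+10}(\vartheta_p)\leq p\kappa^k,\qquad \omega_{5k+4}(\erf)\leq2^{-k},
$$
whereas $\omega_n(\vartheta_1)=\omega_n(\vartheta_\infty)=1$. Thus the worst-case order alternates between one and an exponentially small number along the chain
$$
\vartheta_1\leq\vartheta_2\leq\vartheta_\infty\leq\erf.
$$
We also show that, for these $p$, extrapolation by affine combinations can barely improve the estimate of Lemma \ref{easy} in the worst case.

\begin{rem}
The results concern the limit $r\to0$ on a fixed problem, and constants may depend on that problem. They are not bounds on iteration counts. By Lemma \ref{easy}, an order below one requires $\Z$ to have more than one point.
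\end{rem}

Section 2 shows how to compute with a smoothing function by appending variables to an LCP. Section 3 bounds $\omega_n$. Section 4 treats extrapolation, and then the two exceptional functions and monotone problems. Section 5 writes out one example in full.

\section{The smoothing functions}

Let $\psi=1-\theta$ and $\varphi=\theta^{-1}\circ\psi$. Then $\varphi$ is a decreasing involution of $(0,\infty)$, and (\ref{path}) reads
$$
F_i(x)/r=\varphi(x_i/r).
$$
Differentiating $\theta(u)+\theta(\varphi(u))=1$ gives $\varphi'(u)=-\theta'(u)/\theta'(\varphi(u))$, and differentiating again gives $\varphi''>0$. Put $g=-\log\varphi$. As $u\to\infty$ we have $\varphi\sim\psi/\theta'(0)$ and $\varphi'\sim-\theta'/\theta'(0)$, so $g'\sim\theta'/\psi$.

We write $f\asymp h$ when $f/h$ eventually lies between two positive constants. For $p,\beta\in(0,\infty)$, consider the following conditions as $t\to\infty$:
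$$
t\,\theta'(t)/\psi(t)\to p,\leqno(A_p)
$$
$$
\theta'(t)/\psi(t)\asymp t^{\beta-1}.\leqno(B_\beta)
$$
Under $(A_p)$, $\varphi(u)=u^{-p+o(1)}$ and $|\varphi'(u)|=u^{-p-1+o(1)}$. Under $(B_\beta)$, $g'(u)\asymp u^{\beta-1}$ and $g(u)\asymp u^\beta$.

\medskip
\noindent{\bf Two examples}:
\begin{enumerate}
\item For $\vartheta_p$ we have $\theta'/\psi=1/(1+t/p)$, so $(A_p)$ holds.
\item For $\erf(t)=\frac2{\sqrt\pi}\int_0^te^{-s^2}ds$ we have $\theta'/\psi\sim2t$, so $(B_2)$ holds.
\end{enumerate}

From now on $T=1/r$. Define decreasing $C^2$ bijections $\sigma:\R\to(0,\infty)$ and $J:\R\to(0,4T)$ by
\begin{align*}
u=\sigma(s)&\iff\varphi(u)-u=s,\\
u=J(s)&\iff\varphi(u)-\varphi(4T-u)=s.
\end{align*}
The function $J$ depends on $T$, and $J'$ denotes its derivative in $s$. Put
$$
\Pi(s,t)=\sigma(s+t)-\sigma(s)-\sigma(t)+\sigma(0).
$$
We use $\Pi$ to multiply small numbers. This is a standard device for neural networks; see for instance \cite{LTR}.

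\begin{lem}\label{basic}
(i) $\sigma(-s)=s+\sigma(s)$, $\sigma''(0)>0$, and $\Pi(s,t)=(\sigma''(0)+o(1))st$ as $s,t\to0$.

(ii) Under $(A_p)$ or $(B_\beta)$, $\sigma(s)\sim\varphi(s)$ and $\sigma'(s)\sim\varphi'(s+\sigma(s))$ as $s\to+\infty$.

(iii) If $s>0$ and $u=J(s)$, then
$$
s<\varphi(u)<s+\varphi(2T),\qquad \tfrac12\leq J'(s)\varphi'(u)\leq1.
$$
\end{lem}

\begin{proof}
(i) If $u=\sigma(s)$, then $v=\varphi(u)=s+u$ satisfies $\varphi(v)-v=-s$. Moreover $\sigma''(s)=\varphi''(u)/(1-\varphi'(u))^3>0$, and
$$
\Pi(s,t)=st\int_0^1\!\!\int_0^1\sigma''(as+bt)\,da\,db.
$$

(ii) We have $\sigma(s)=\varphi(s+\sigma(s))\leq\varphi(s)$. So, for large $s$,
$$
0\leq\log\frac{\varphi(s)}{\sigma(s)}=g(s+\sigma(s))-g(s)\leq\varphi(s)\max_{[s,s+1]}g',
$$
which tends to $0$ under either condition. Differentiating the same identity gives $\sigma'(s)=\varphi'(v)/(1-\varphi'(v))$ with $v=s+\sigma(s)$, and $\varphi'(v)\to0$.

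(iii) Since $J(0)=2T$, we have $u<2T<4T-u$. This gives the first claim. By convexity $|\varphi'(4T-u)|\leq|\varphi'(u)|$, and $1/J'(s)=\varphi'(u)+\varphi'(4T-u)$.
\end{proof}

A \emph{signal} of an admissible problem is a function of the form
$$
f(T)=T\,\ell(x^{(1/T)}),\qquad \ell\text{ affine},
$$
defined for large $T$. Signals form a vector space containing $T$. We allow the problem with no variables, whose signals are the multiples of $T$.

\begin{lem}\label{append}
Let $f$ be a signal of an admissible problem. Appending one variable makes $\sigma(f)$ a signal, and appending two variables makes $J(f)$ a signal. The enlarged problem is admissible and keeps all earlier signals. Its solution set projects onto the earlier one.
\end{lem}

\begin{proof}
Let $\ell$ be the affine function of $f$. For $\sigma(f)$, append a variable $\xi$ with
$$
F_\xi=\xi+\ell(x).
$$
With $u=T\xi$, the new equation in (\ref{path}) is $u+f=\varphi(u)$, that is, $u=\sigma(f)$. The new complementarity condition is equivalent to
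\begin{equation}\label{relu}
\xi=\max(0,-\ell(x)).
\end{equation}

For $J(f)$, append $\xi,\xi'$ with
$$
F_\xi=\xi'+\ell(x),\qquad F_{\xi'}=4-\xi.
$$
With $u=T\xi$ and $u'=T\xi'$, the new equations are $u'+f=\varphi(u)$ and $4T-u=\varphi(u')$. Their solution is $u=J(f)$, $u'=\varphi(4T-u)$. The new complementarity conditions are satisfied by $(0,0)$ if $\ell(x)\geq0$, and by $(4,-\ell(x))$ otherwise. They force $0\leq\xi\leq4$ and $\xi'\in\{0,-\ell(x)\}$.

In both cases (H1) is therefore preserved. The new matrix is block triangular, with diagonal blocks $M$ and either $(1)$ or $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Its principal minors are products of principal minors of the blocks, so (H0) is preserved.
\end{proof}

Every construction starts with the one variable that gives the constant signal $\sigma(0)$. After that, $\Pi(f_1,f_2)$ costs three variables and $\Pi(f,f)$ costs two.

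For an eventually positive function $f$, write $[f]=a$ if $\log f/\log T\to a$, and call $a$ its \emph{exponent}. Note that
\begin{equation}\label{order}
\text{a problem with a signal of exponent $1-\delta<1$ has order at most }\delta.
\end{equation}
Indeed, in that case $\ell(x^{(r)})=r^{\delta+o(1)}$. If $x^{(r)}=x^*+O(r^a)$ with $a>0$, then $\ell(x^*)=0$, and so $a\leq\delta$.

\begin{lem}\label{calc}
Assume $(A_p)$ with $p\neq1$. Let $X,Y$ be signals with exponents $a,b\in(0,1]$. One can obtain a signal of exponent
\begin{enumerate}
\item[(i)] $\kappa a$, with at most $9$ new variables;
\item[(ii)] $1-pa$, with $9$ new variables;
\item[(iii)] $a+b$, if $a+b\leq1$, with $7$ new variables;
\item[(iv)] $1-(p+1)(a-b)$, if $a>b$, with $15$ new variables.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma \ref{basic}(ii), $[\sigma(X)]=-pa$. Let $h$ be any function with $-p\leq[h]<0$. Since $[\varphi(2T)]=-p$, Lemma \ref{basic}(iii) gives $[\varphi(J(h))]=[h]$, and then
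\begin{equation}\label{Jexp}
[J(h)]=-[h]/p,\qquad [\,|J'(h)|\,]=-(p+1)[h]/p.
\end{equation}
For a signal $f$ with $[f]<-pa$, define
$$
D_X(f)=J(\sigma(X))-J(\sigma(X)+f).
$$
By the mean value theorem, $D_X(f)=|J'(h)|f$ with $\sigma(X)<h<\sigma(X)+f$. Hence $[h]=-pa$ and
\begin{equation}\label{Dexp}
[D_X(f)]=[f]+(p+1)a.
\end{equation}

(i) The signal $W=D_X(\Pi(\sigma(X),\sigma(X)))$ costs $1+2+4$ variables. Its exponent is $-2pa+(p+1)a=(1-p)a$. If $p<1$, this is $\kappa a$. If $p>1$, it lies in $(-p,0)$, and $[J(W)]=\kappa a$ by (\ref{Jexp}).

(ii) Take $D_T(\Pi(\sigma(T),\sigma(X)))$. It costs $2+3+4$ variables and has exponent $-p-pa+(p+1)$.

(iii) Take $J(\Pi(\sigma(X),\sigma(Y)))$. It costs $2+3+2$ variables, and (\ref{Jexp}) applies.

(iv) By Lemma \ref{basic}(ii), $S=\sigma(X)-\sigma(X+\sigma(0))$ has exponent $-(p+1)a$. So $f=\Pi(\sigma(T),S)$ has exponent $-p-(p+1)a<-pb$. By (\ref{Dexp}),
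$$
[D_Y(f)]=-p-(p+1)(a-b)<-p.
$$
Take $D_T(D_Y(f))$ and apply (\ref{Dexp}) again. The cost is $6$ for $f$, $5$ for $D_Y$ and $4$ for $D_T$.
\end{proof}

\section{Order of convergence}

We begin with functions of power type.

\begin{Th}\label{power}
Assume $(A_p)$ with $p\neq1$. Then
$$
\omega_{9k+10}(\theta)\leq p\kappa^k\qquad(k\geq0).
$$
A problem of order at most $p\kappa^k$ and of this size can be chosen with $M_{ij}\in\{0,\pm1,\pm2\}$ and $q_i\in\{0,1,4\}$, depending only on $k$ and on the sign of $p-1$.
\end{Th}

\begin{proof}
Start with $\sigma(0)$ and $X_0=T$. Applying Lemma \ref{calc}(i) $k$ times gives a signal $X_k$ of exponent $\kappa^k$, with at most $9k+1$ variables. Lemma \ref{calc}(ii) then gives the exponent $1-p\kappa^k$, and (\ref{order}) applies. The entries of $M$ and $q$ can be read off the formulas in Lemmas \ref{append} and \ref{calc}, which involve $\theta$ only through the sign of $p-1$.
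\end{proof}

\begin{rem}
The case $k=1$ gives $\omega_{19}(\vartheta_p)\leq|p-1|$ for $p\neq1$. In this fixed dimension, the worst-case order tends to zero as $\vartheta_p$ approaches the central path function $\vartheta_1$.
\end{rem}

The next theorem shows that exponential decay is the true behaviour for rational $p\neq1$, and that the decay is faster for transcendental $p$.

We use the following result of Miller \cite{Mil}. The real field with all power functions $t\mapsto t^a$ ($t>0$, $a\in\R$) is o-minimal. A function of one variable definable in it is, as $t\to0^+$, either eventually zero or equivalent to $ct^a$ for some $c\neq0$ and $a\in\R$. By o-minimality it is also eventually $C^m$, for each $m$, and eventually constant or strictly monotone. For finite $p$ the trajectory of $\vartheta_p$ is definable, being the unique solution of (\ref{path}).

\begin{Th}\label{arith}
(i) If $p=\mu/\nu$ with $\mu,\nu$ positive integers, then
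$$
\omega_n(\vartheta_p)\geq\big(\mu(\nu+1)^2\big)^{-n}.
$$
Hence $\omega_n(\vartheta_p)=2^{-\Theta(n)}$ for each rational $p\neq1$.

(ii) If $\theta$ satisfies $(A_p)$ with $p$ transcendental, there is $c>0$ such that $\omega_n(\theta)\leq n^{-cn}$ for all large $n$.
\end{Th}

\begin{proof}
(i) We bound the order through the degree of the trajectory, as is done in \cite{BM} for semidefinite programs. The trajectory lifts to a solution, with $y,z>0$, of the $3n$ equations
$$
y_i^\nu(pr+x_i)=pr,\qquad z_i^\nu(pr+F_i(x))=pr,\qquad y_i^\mu+z_i^\mu=1
$$
in $(r,x,y,z)\in\mathbb C^{3n+1}$. Linearize at such a point with $r$ fixed, and eliminate $dy$ and $dz$. What remains is $(D_1+D_2M)\,dx=0$ with $D_1,D_2$ positive diagonal. By (\ref{reg}) the Jacobian has rank $3n$, so the lifted trajectory lies in the union of the one-dimensional components of this algebraic set.

By B\'ezout's inequality \cite{Hei}, the degrees of the components add up to at most $N=(\mu(\nu+1)^2)^n$. Linear projection does not increase degree. So for each $i$ there is a polynomial $Q\neq0$ of degree at most $N$ with $Q(r,x_i^{(r)})=0$.

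The function $x_i^{(r)}$ is definable and bounded, so it has a limit $x_i^*$. The difference $w=x_i^{(r)}-x_i^*$ is eventually zero or equivalent to $cr^e$ with $e>0$. In the second case, two distinct monomials $r^jw^l$ and $r^{j'}w^{l'}$ of $Q(r,x_i^*+w)$ must have the same order in $r$. Then $l\neq l'$ and $e=(j'-j)/(l-l')\geq1/N$. The last assertion follows with Theorem \ref{power}.

(ii) Let $m\geq2$, and choose an integer $s=O(\log m)$ with $m\kappa^s\leq1-\kappa$. Parts (i) and (iii) of Lemma \ref{calc} give signals of exponents $\kappa^s,2\kappa^s,\dots,m\kappa^s$ with $O(m)$ variables in all. Consider the numbers
$$
\kappa^s\sum_{i=0}^{m-1}j_i\kappa^i,\qquad j_0,\dots,j_{m-1}\in\{1,\dots,m\}.
$$
They lie in $(0,1]$, as do all intermediate values in their evaluation by Horner's rule. So any one of them becomes an exponent after $m-1$ further uses of each of (i) and (iii).

Since $\kappa$ is transcendental, these $m^m$ numbers are distinct. Two of them satisfy $0<a-b\leq1/(m^m-1)$. Construct these two and apply Lemma \ref{calc}(iv). By (\ref{order}),
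$$
\omega_{Cm}(\theta)\leq\frac{p+1}{m^m-1}
$$
for an integer $C$ depending only on $p$. Take $m=\lfloor n/C\rfloor$.
\end{proof}

We turn to functions that approach $1$ faster than every power.

\begin{Th}\label{weibull}
Assume $(B_\beta)$ with $\beta\neq1$. Then
$$
\omega_{5k+4}(\theta)\leq\min(\beta,1/\beta)^k\qquad(k\geq1).
$$
\end{Th}

\begin{proof}
Let $h$ be a function such that
\begin{equation}\label{near}
\log(1/h)=g(T)+o(T^\beta).
\end{equation}
Since $g(2T)-g(T)\asymp T^\beta$, we have $h\geq\varphi(2T)$ for large $T$. Lemma \ref{basic}(iii) gives $\varphi(J(h))\asymp h$. Therefore $J(h)\asymp T$ and $h|J'(h)|\asymp1/g'(J(h))\asymp T^{1-\beta}$. If $h_1<h_2$ both satisfy (\ref{near}), the mean value theorem in the variable $\log h$ yields
\begin{equation}\label{logdiff}
J(h_1)-J(h_2)\asymp T^{1-\beta}\log(h_2/h_1).
\end{equation}
We start with the four variables giving $\sigma(0)$, $A=\sigma(T)$ and $J(A)$. By Lemma \ref{basic}(ii), $A$ satisfies (\ref{near}).

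\emph{First case: $\beta>1$.} Let $X\asymp T^{1-\delta}$ be a signal with $0<\delta\leq1$. Five new variables give
$$
B=\sigma(T+X),\qquad E=J(A)-J(A+B),\qquad X^+=J(E).
$$
We have
$$
\log(A/B)=g(T+X)-g(T)+o(1)\asymp T^{\beta-\delta},
$$
so $B/A\to0$. By (\ref{logdiff}), $E\asymp T^{1-\beta}B/A$, and hence $\log(1/E)\asymp T^{\beta-\delta}$. In particular $E\geq\varphi(2T)$ for large $T$. Lemma \ref{basic}(iii) gives $g(X^+)=\log(1/E)+O(1)$, so
$$
X^+\asymp T^{1-\delta/\beta}.
$$
Starting from $X=\sigma(0)$, where $\delta=1$, we reach $\delta=\beta^{-k}$ with $5k+4$ variables.

\emph{Second case: $\beta<1$.} Append three variables for $\sigma(A)$ and $J(2A)$. By (\ref{logdiff}), $J(A)-J(2A)\asymp T^{1-\beta}$. Now let $X\asymp T^{1-\delta}$ be a signal with $0<\delta<1$. Since $\sigma(A)$ is available, five new variables give
$$
B=\Pi(A,\sigma(X)),\qquad X^+=J(B)-J(A).
$$
Here $\log(A/B)=g(X)+O(1)\asymp T^{\beta(1-\delta)}$. So $B$ satisfies (\ref{near}), and (\ref{logdiff}) gives $X^+\asymp T^{1-\beta\delta}$. Starting from $\delta=\beta$, we reach $\delta=\beta^k$ with $7+5(k-1)$ variables.

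In both cases (\ref{order}) completes the proof.
\end{proof}

\section{Extrapolation and error estimates}

A slow drift along $\Z$ does not affect the bound $\dist(x^{(r)},\Z)=O(r)$. The usual way to improve such a bound is to extrapolate from several points of the trajectory. The next theorem limits every method that returns an affine combination of those points. The nodes and the weights may be chosen with full knowledge of the problem.

\begin{Th}\label{extra}
Let $\theta=\vartheta_p$ with $0<p<\infty$, $p\neq1$. Let $k\geq0$ and $m\geq2$. There exist an admissible problem with at most $9k+3m$ variables and constants $c,\hat r>0$ such that
$$
\dist\Big(\sum_{j=1}^m\alpha_jx^{(r_j)},\ \Z\Big)\geq c\,r^{1+(m-1)p\kappa^k}
$$
for all $0<r<\hat r$, all $r_1,\dots,r_m\in[r,\hat r]$ and all real $\alpha_j$ with $\sum_j\alpha_j=1$.
\end{Th}

\noindent{\bf Comment}: For $n\geq12$, take $m=\lfloor n/6\rfloor$ and $k=\lfloor n/18\rfloor$. The exponent then exceeds $1$ by at most $pn\kappa^{\lfloor n/18\rfloor}$. Letting nodes coalesce extends the bound to Taylor predictors of degree less than $m$. The number of points is optimal up to a constant factor, because the affine hull of $\{x^{(s)}:0<s\leq\hat r\}$ meets $\Z$ and is spanned by at most $n+1$ of these points.

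\begin{proof}
We construct an affine function that equals $0$ on $\Z$ and $1$ at the $m$ points, and we bound its gradient.

Put $\delta=p\kappa^k$. Take $X_k$ from the proof of Theorem \ref{power} and append
$$
z=\sigma(\sigma(-X_k)).
$$
Since $\sigma(-X_k)=X_k+\sigma(X_k)\sim X_k$, we have $[z]=-\delta$. Define $C^\infty$ functions on $\R$ by
$$
P_0(s)=\sigma(0),\qquad P_1(s)=s,\qquad P_{i+1}(s)=\Pi(s,P_i(s))\quad(i\geq1).
$$
By Lemma \ref{basic}(i), $P_i$ vanishes to order exactly $i$ at $0$. Append the variables that make $P_2(z),\dots,P_{m-1}(z)$ signals. The total number of variables is at most $9k+3+3(m-2)$.

Let $\ell_i$ be the affine function of the signal $P_i(z)$ given by this construction. Each $\ell_i$ vanishes on $\Z$. Indeed, the variable of $\sigma(-X_k)$ is nonnegative on $\Z$, so by (\ref{relu}) the variable of $z$ is zero there. So is the variable of $\sigma(0)$. By (\ref{relu}) and induction, so are all variables appended after $z$.

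The function $z(T)$ is definable. Hence $z\sim c_0T^{-\delta}$, and $z$ is strictly decreasing for large $T$. Its inverse $\tau$ is definable, of class $C^m$ near $0^+$, and $\tau(s)\sim c_1s^{-1/\delta}$. The derivatives of $\tau$ are definable too, so each is equivalent to a multiple of a power, and integration identifies that power. Thus, for small $s>0$,
\begin{equation}\label{tau}
|\tau^{(j)}(s)|\leq Cs^{-1/\delta-j}\qquad(0\leq j<m).
\end{equation}

By merging equal nodes and adding nodes of weight zero, we may assume that the $r_j$ are distinct. Put $z_j=z(1/r_j)$, so that $\tau(z_j)=1/r_j$ and $z(1/r)\leq z_j\leq z(1/\hat r)$. We look for $\gamma\in\R^m$ with
$$
\sum_{i=0}^{m-1}\gamma_iP_i(z_j)=\tau(z_j),\qquad j=1,\dots,m.
$$
In terms of divided differences, this system is equivalent to
$$
\sum_{i=0}^{m-1}\gamma_iP_i[z_1,\dots,z_j]=\tau[z_1,\dots,z_j],\qquad j=1,\dots,m.
$$
A divided difference on $j$ nodes equals the derivative of order $j-1$ at an intermediate point, divided by $(j-1)!$. As $\hat r\to0$, the matrix of the last system therefore tends to $\big(P_i^{(j-1)}(0)/(j-1)!\big)$, uniformly in the nodes. This limit is triangular and invertible. Fix $\hat r$ so small that the inverses are uniformly bounded and (\ref{tau}) applies. Since $z(1/r)\asymp r^\delta$, we obtain
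$$
\|\gamma\|\leq C'r^{-1-(m-1)\delta}.
$$

The function $\ell=\sum_i\gamma_i\ell_i$ vanishes on $\Z$, and $\ell(x^{(r_j)})=r_j\tau(z_j)=1$. So $\ell=1$ at every affine combination of the $x^{(r_j)}$. The distance from such a point to $\Z$ is at least $1/\|\nabla\ell\|\geq c\,r^{1+(m-1)\delta}$.
\end{proof}

We now check that the two functions tested in \cite{HM} really are exceptions. The proposition parallels \cite{SW} and \cite{CSM}. It is included for comparison, and we claim no novelty for it. The proof of (i) follows Rellich's reality argument from the perturbation theory of symmetric matrices.

\begin{prop}\label{good}
Consider an admissible problem.

(i) For $\vartheta_1$, the trajectory extends analytically to $r=0$.

(ii) For $\vartheta_\infty$, $x^{(r)}=x^*+rd+O(e^{-c/r})$ for some $x^*,d\in\R^n$ and $c>0$.

\noindent In particular $\omega_n(\vartheta_1)=\omega_n(\vartheta_\infty)=1$ for all $n\geq1$.
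\end{prop}

\begin{proof}
(i) The trajectory is bounded and semialgebraic. So for some integer $N\geq1$, $x^{(s^N)}$ is a convergent power series $\xi(s)=\sum_jc_js^j$ with $c_j\in\R^n$. The identities $\xi_i(s)F_i(\xi(s))=s^{2N}$ persist for small complex $s$. At $s=te^{\mathrm i\pi/N}$, $t>0$, they give $F_i(\xi)=t^{2N}/\xi_i$. Taking imaginary parts,
$$
\big(M+t^{2N}\mathrm{diag}(|\xi_i|^{-2})\big)\,\mathrm{Im}\,\xi=0.
$$
By (\ref{reg}), $\mathrm{Im}\,\xi=0$. Hence $c_j\sin(\pi j/N)=0$, and $c_j=0$ unless $N$ divides $j$.

(ii) With $t=e^{-1/r}$ and $w_i=e^{-x_i/r}$, (\ref{path}) becomes $w_i+t^{q_i}\prod_jw_j^{M_{ij}}=1$. So $w_i$ is a positive definable function of $t$. Applying Miller's theorem to $w_i$, and then to its relative error, gives $w_i=c_it^{a_i}(1+O(t^c))$ with $c_i,c>0$. Take logarithms.
\end{proof}

Thus, for $\vartheta_1$, polynomial extrapolation from $r,2r,\dots,mr$ has error $O(r^m)$. For $\vartheta_\infty$, the point $2x^{(r)}-x^{(2r)}$ has exponentially small error. This holds in particular on the problems of Theorem \ref{extra}, which are admissible for every $\theta$.

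Finally, the loss of order for $\vartheta_p$ disappears under monotonicity. The limit is selected by a concave maximization, as in \cite{ACH}.

\begin{prop}\label{mono}
Let $\theta=\vartheta_p$ with $0<p<\infty$. An admissible problem with $M+M^\top$ positive semidefinite has order at least $\min(1,p)$.
\end{prop}

\begin{proof}
Here $\Z$ is convex, and any $x',x''\in\Z$ satisfy $x'^\top F(x'')=0$ and $(M+M^\top)(x'-x'')=0$ \cite[Theorem 3.1.7]{CPS}. Consequently
\begin{equation}\label{orth}
(x'-x'')^\top F(x)+(F(x')-F(x''))^\top x=0\qquad(x\in\R^n),
\end{equation}
because the left side is constant in $x$ and vanishes at $x'$.

Let $s_1,\dots,s_L$ be those of the $2n$ functions $x_i,F_i$ that are not identically zero on $\Z$. Let $x^*$ maximize $\sum_lU(s_l)$ on $\Z$, where $U'(s)=s^{-p}$. All $s_l$ are positive at some common point of $\Z$, and $U'(0^+)=\infty$. So $s_l^*=s_l(x^*)>0$ for all $l$.

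Choose $\bar x\in\Z$ within $O(r)$ of $x^{(r)}$. Put $\Delta_l=s_l(\bar x)-s_l^*$, $t_l=s_l(x^{(r)})$ and $\varepsilon=r^{\min(1,p)}$. Since $\vartheta_p^{-1}(\alpha)=\alpha+O(\alpha^2)$, the decreasing function $\varphi_r(s)=(pr)^{-p}\varphi(s/r)$ equals $s^{-p}+O(\varepsilon)$ uniformly on compact subsets of $(0,\infty)$.

Optimality gives $\sum_l\Delta_l(s_l^*)^{-p}\leq0$. Equation (\ref{orth}) with $x'=\bar x$, $x''=x^*$ and $x=x^{(r)}$ gives $\sum_l\Delta_l\varphi_r(t_l)=0$. Hence
$$
\sum_l\Delta_l\big((s_l^*)^{-p}-\varphi_r(t_l)\big)\leq0.
$$
The $\Delta_l$ are bounded and $t_l=s_l^*+\Delta_l+O(r)$. If $t_l\geq s_l^*/2$, the $l$-th term is at least $c\Delta_l^2-C\varepsilon|\Delta_l|$ by the mean value theorem. If $t_l<s_l^*/2$, then for small $r$ we have $\Delta_l\leq-s_l^*/3$ and $\varphi_r(t_l)\geq(s_l^*/2)^{-p}-O(\varepsilon)$. The term then exceeds a positive constant, so the same bound holds. Summing gives $\|\bar x-x^*\|\leq\|\Delta\|=O(\varepsilon)$, and so $x^{(r)}=x^*+O(\varepsilon)$.
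\end{proof}

\section{An explicit example}

The problem built in the first case of Theorem \ref{weibull} is short enough to serve as a test problem. Its $5k+4$ variables are $e_0,a,b,b'$ and $c_j,d_j,d_j',e_j,e_j'$ for $j=1,\dots,k$, and
$$
\begin{array}{lll}
F_{e_0}=e_0, & F_b=b'+a, & F_{b'}=4-b,\\[2pt]
F_a=a+1, & F_{d_j}=d_j'+a+c_j,\quad & F_{d_j'}=4-d_j,\\[2pt]
F_{c_j}=c_j+e_{j-1}+1,\quad & F_{e_j}=e_j'+b-d_j, & F_{e_j'}=4-e_j.
\end{array}
$$
With $\vartheta_1$ or $\vartheta_\infty$, every coordinate is within $O(r)$ of its limit. With $\erf$, the proof of Theorem \ref{weibull} gives $e_j\asymp r^{2^{-j}}$.

Table \ref{tab} collects the proved bounds for four functions, listed in increasing pointwise order. For irrational $p$ and for $\erf$ we have only upper bounds on $\omega_n$, and its exact rate of decay remains open.

\begin{table}[ht]
$$
\begin{array}{ll}
\hline\hline
\theta(t) & \text{worst-case order, } n\geq10\\ \hline
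t/(1+t) & \omega_n=1\\
1-(1+t/2)^{-2}\qquad & 8^{-n}\leq\omega_n\leq2^{1-\lfloor(n-10)/9\rfloor}\\
1-e^{-t} & \omega_n=1\\
\erf(t) & \omega_n\leq2^{-\lfloor(n-4)/5\rfloor}\\
\hline\hline
\end{array}
$$
\caption{Order of convergence on admissible problems.}\label{tab}
\end{table}

\end{document}
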